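# An Exclusion Principle for Event-Triggered Pinning Impulses with Distinct Threshold Rates in Smooth Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how many impulses event-triggered pinning control uses when each pinned node has its own exponentially decaying threshold. The network is connected and undirected, the target trajectory is bounded, and the node dynamics are smooth, with every derivative bounded on bounded sets of states. For pairwise distinct decay rates, every bounded solution obeys an alternative. Either all pinned nodes except the one with the fastest threshold eventually stop firing, or the number of impulses grows exponentially along a sequence of times. The lower bounds on the exponent are rate differences divided by graph distances, and they are attained for every distance. When rates may coincide, an observability condition is necessary and sufficient for the corresponding alternative to hold for all such dynamics, all remaining parameters, and all exponentially synchronizing solutions. An example shows that an arbitrarily small mismatch of rates can destroy a uniform lower bound on the inter-event times.

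## I. Introduction

Pinning control synchronizes a complex dynamical network by acting on a few nodes and letting the coupling carry the effect to the others [1]. With event-triggered impulses, the controller acts only at isolated moments determined by the synchronization error. The number of impulses is then a basic measure of control cost.

Zhang [2] proposed a fully decentralized scheme of this kind. Pinned node $i$ fires when its squared error reaches $\alpha_i\exp(-\beta_i(t-t_0))$. Under a spectral condition on the unpinned nodes, the network synchronizes without Zeno behavior for arbitrary positive $\beta_i$, and the example in [2] uses three different values. As noted there, the proof gives no uniform lower bound on the inter-event times.

Uniform bounds are known when there is only one decay rate. Zhang and Braverman [3] obtained one for a single threshold. Astri, Saleem, and Zhang [4] recently obtained one for the scheme of [2], even with actuation delays, using a common and sufficiently small $\beta$. A common rate also appears in the time-dependent consensus triggers of [5]. In the negative direction, Borgers and Heemels [6] showed that several popular triggers lose their minimum inter-event time under arbitrarily small disturbances.

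These results leave a natural question: *can nodes with different decay rates keep sharing the control task at a bounded impulse frequency?* We show that they cannot if the rates are pairwise distinct, the dynamics are smooth with bounded derivatives, and the trajectories are bounded. If a node $j$ fires infinitely often and a pinned node $i$ at graph distance $m$ has $\beta_i>\beta_j$, then some inter-event times shrink exponentially, with exponent at least
$$
\frac{\beta_i-\beta_j}{2m}.
$$
The number of impulses also grows exponentially along a sequence of times. We prove that both of our bounds are attained for every $m$, and we characterize the patterns of equal rates for which the alternative persists along exponentially synchronizing solutions.

In comparison with the sufficient conditions of [2]–[5], these are necessary conditions that apply to each individual trajectory. Unlike the disturbance results of [6], they concern the unperturbed system. The proofs start from a known fact: a discontinuity at one node appears at another in a derivative whose order is determined by the graph distance. Rahimian and Preciado [7] used this fact to detect failures in linear networks. We need a quantitative nonlinear version, because the jump to be detected is exponentially small and may be masked by larger errors or by many other impulses.

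Section II describes the model and proves two local estimates. Section III contains the main results, Section IV gives an example, and Section V concludes.

*Notation.* The Euclidean norm is $\|\cdot\|$, the Kronecker product is $\otimes$, and $\theta_+=\max\{\theta,0\}$. The principal submatrix of $A$ indexed by $U$ is $A_U$. The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ involve positive constants that may depend on the system, the solution, and fixed auxiliary parameters, but not on time or on the time interval considered.

## II. Problem Formulation

Consider the network
$$
\dot x_i=f(t,x_i)+c\sum_{k=1}^N a_{ik}\Gamma x_k,\qquad i=1,\dots,N, \tag{1}
$$
where $x_i\in\mathbb R^n$, $N\ge2$, $c>0$, and $\Gamma$ is symmetric positive definite. The matrix $A=(a_{ik})$ is symmetric, with nonnegative off-diagonal entries and zero row sums. Its graph is assumed connected, and $m_{ik}$ denotes the number of edges in a shortest path from $i$ to $k$. Let $\dot z=f(t,z)$ and $e_i=x_i-z$.

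Each node $i$ in the pinned set $P$ has a gain $d_i\in(0,1)$, a *rate* $b_i=\beta_i/2>0$, and a threshold
$$
r_i(t)=\sqrt{\alpha_i}\,\mathrm e^{-b_i(t-t_0)},\qquad \|e_i(t_0)\|<r_i(t_0).
$$
The control law of [2] is
$$
e_i(t^+)=(1-d_i)e_i(t)\quad\text{whenever}\quad\|e_i(t)\|=r_i(t). \tag{2}
$$
Solutions are left-continuous and satisfy (1) between impulses. Thus $\|e_i\|\le r_i$, and a jump of node $i$ at time $s$ has norm $d_ir_i(s)$. If $s<s'$ are consecutive impulse times of node $i$, then
$$
d_ir_i(s)\le\int_s^{s'}\big(\|\dot e_i(t)\|+b_ir_i(t)\big)\,\mathrm dt. \tag{3}
$$
In particular, bounded solutions are free of Zeno behavior.

Node $i$ is *faster* than node $j$ if $b_i>b_j$. A node is *persistent* along a solution if it fires infinitely often. Let $\mathcal N(\mathcal I)$ be the total number of impulses in an interval $\mathcal I$, and let $\mathcal N(t)=\mathcal N([t_0,t])$. Let $\tau(t)$ be the shortest time between two impulses of the same node in $[t_0,t]$.

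**Assumption 1.** The trajectory $z$ is bounded and $f$ is $C^\infty$. For every bounded $B\subset\mathbb R^n$, the function $f$ and each of its partial derivatives are bounded on $[t_0,\infty)\times B$.

The condition on $f$ holds for every smooth autonomous vector field. The next assumption is used only where it is mentioned.

**Assumption 2.** There is $\gamma\ge0$ such that $(x-y)^\top(f(t,x)-f(t,y))\le\gamma(x-y)^\top\Gamma(x-y)$ for all $x,y$ and $t\ge t_0$.

Under Assumption 2, the proof of [2, Theorem 1] shows that all errors decay exponentially if
$$
\Lambda:=\gamma I+cA_{\{1,\dots,N\}\setminus P}<0. \tag{4}
$$

For the rest of this section, suppose Assumption 1 holds and fix a bounded solution. On an interval $\mathcal I=[t_1,t_2]\subset[t_0,\infty)$, let $\tilde x$ solve (1) without impulses from $\tilde x(t_1)=x(t_1)$, and put $\tilde e_i=\tilde x_i-z$. There is $\ell_0\in(0,1]$ such that $\tilde x$ stays in a fixed bounded set whenever $|\mathcal I|\le\ell_0$. We consider only such intervals. Repeated differentiation of the differential equations gives
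$$
\|\tilde e^{(K)}(t)\|\le C_K,\qquad t\in\mathcal I,\quad K\ge0. \tag{5}
$$

Let $J_k(t)$ be the sum of the jumps of $e_k$ in $[t_1,t)$, and let $M_k$ be the sum of the norms of its jumps in $\mathcal I$. The difference $u=e-\tilde e$ satisfies $u=J+\mathcal Lu$, where
$$
(\mathcal Lw)(t)=\int_{t_1}^t\big(\mathcal F(t')+cA\otimes\Gamma\big)w(t')\,\mathrm dt'.
$$
Here $\mathcal F$ is block diagonal, with the bounded blocks $\int_0^1D_xf(t,\tilde x_k+\theta u_k)\,\mathrm d\theta$. In the supremum norm,
$$
u=\sum_{q\ge0}\mathcal L^qJ,\qquad\|\mathcal L^q\|\le\frac{(C|\mathcal I|)^q}{q!}. \tag{6}
$$

The first estimate is an interpolation inequality of Landau–Kolmogorov type. It bounds the speed of a node even if its neighbors have much larger errors.

**Lemma 1.** *For each integer $K\ge1$, each node $k$, and $0<H\le|\mathcal I|$, the following holds between impulses in $\mathcal I$:*
$$
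\|\dot e_k(t)\|\le\frac CH\Big(\sup_{\mathcal I}\|e_k\|+\sum_pM_p+H^K\Big).
$$

*Proof.* Denote the expression in parentheses by $E$. By (6) and the equation for $u$, we have $\|u\|+\|\dot u\|\le CE$. Hence $\|\tilde e_k\|\le CE$. By (5), the Taylor polynomial of $\tilde e_k$ of degree $K$ at $t$ is bounded by $CE$ on a subinterval of length $H$ containing $t$. Markov's inequality for polynomials gives $\|\dot{\tilde e}_k(t)\|\le CE/H$. Adding $\dot u_k$ proves the claim. ∎

The second estimate measures the trace that one jump leaves at another pinned node.

**Lemma 2.** *For each integer $K\ge1$ there are $C,\bar h>0$ with the following property. Let $i\ne j$ be pinned nodes, let $0<h\le\bar h$, and suppose $s$ is the only impulse time of $j$ in $\mathcal I=[s-h,s+h]$. Then*
$$
r_j(s)h^{m_{ij}}\le C\Big(r_i(s)+h^K+\sum_{k\ne j}M_kh^{m_{ik}}\Big). \tag{7}
$$

*Proof.* Write $m=m_{ij}$ and let $\Delta$ be the jump of $e_j$ at $s$. Each factor $\mathcal L$ crosses at most one edge, so the $(i,k)$ block of $\mathcal L^q$ vanishes for $q<m_{ik}$. Only shortest paths contribute to the $(i,j)$ block of $\mathcal L^m$, so $\mathcal F$ does not enter that block. Thus (6) gives
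$$
u_i(t)=\frac{c^m(A^m)_{ij}}{m!}(t-s)_+^m\,\Gamma^m\Delta+O\Big(\|\Delta\|h^{m+1}+\sum_{k\ne j}M_kh^{m_{ik}}\Big),
$$
where $(A^m)_{ij}>0$.

On the other hand, (5) shows that $u_i=e_i-\tilde e_i$ is within $O(r_i(s)+h^K)$ of a polynomial of degree less than $K$ on $\mathcal I$. The function $\theta_+^m$ has positive uniform distance on $[-1,1]$ from this finite-dimensional space of polynomials. Substituting $t=s+h\theta$ and projecting onto the direction of $\Gamma^m\Delta$, we obtain
$$
\|\Delta\|h^m\le C\Big(r_i(s)+h^K+\|\Delta\|h^{m+1}+\sum_{k\ne j}M_kh^{m_{ik}}\Big).
$$
For small $h$, the term $\|\Delta\|h^{m+1}$ is absorbed on the left. Since $\|\Delta\|=d_jr_j(s)$, this proves (7). ∎

## III. Exclusion Criteria

We begin with distinct rates.

**Theorem 1.** *Suppose Assumption 1 holds and the rates $b_i$, $i\in P$, are pairwise distinct. Along a bounded solution, let $j$ be a persistent node for which $S=\{i\in P:b_i>b_j\}$ is nonempty.*

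*(i) The inter-event times satisfy*
$$
\limsup_{t\to\infty}\frac1t\ln\frac1{\tau(t)}\ \ge\ \max_{i\in S}\frac{b_i-b_j}{m_{ij}}. \tag{8}
$$

*(ii) Suppose $j$ is the slowest persistent node, and put $\kappa_*=\min_{i\in S}(b_i-b_j)/m_{ij}$. For every $\ell>0$ and $\kappa\in(0,\kappa_*)$, every sufficiently large impulse time $s$ of $j$ satisfies $\mathcal N([s-\ell,s+\ell])>\mathrm e^{\kappa s}$. In particular,*
$$
\limsup_{t\to\infty}\frac1t\ln\mathcal N(t)\ \ge\ \min_{i\in S}\frac{b_i-b_j}{m_{ij}}. \tag{9}
$$

*Proof.* We work at times so late that only persistent nodes fire.

(i) Suppose (8) fails. Choose $i\in S$ and $\kappa>0$ such that $\kappa$ exceeds the left side of (8) and $b_j+\kappa m_{ij}<b_i$. Since the rates are distinct, we may perturb $\kappa$ so that the numbers $b_k+\kappa m_{ik}$, $k\in P$, are distinct. Let $j'$ minimize this number among the persistent nodes. The minimum is less than $b_i$, so $j'\ne i$.

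Let $s$ be a large impulse time of $j'$ and put $h=\mathrm e^{-\kappa s}$. By the choice of $\kappa$, each node fires at most once in $[s-h,s+h]$. Lemma 2 gives
$$
\mathrm e^{-(b_{j'}+\kappa m_{ij'})s}\le C\Big(\mathrm e^{-b_is}+\mathrm e^{-K\kappa s}+\sum_{\substack{k\ne j'\\k\text{ persistent}}}\mathrm e^{-(b_k+\kappa m_{ik})s}\Big).
$$
If $K\kappa>b_i$, every term on the right decays strictly faster than the left side. This is a contradiction.

(ii) We may assume $2\ell\le\ell_0$. Suppose that $\mathcal N([s-\ell,s+\ell])\le\mathrm e^{\kappa s}$ for an unbounded sequence of impulse times $s$ of $j$. We will find a short interval that contains one impulse of $j$ and few others.

Fix $\varepsilon>0$ with $\kappa+3\varepsilon<\kappa_*$, and an integer $R\ge\kappa/\varepsilon$. For $q=1,\dots,R+1$, let $\mathcal I_q$ be the closed interval with center $s$ and radius $q\ell/(R+1)$. Let $\nu_q$ count the impulses of $j$ in $\mathcal I_q$. Since $1\le\nu_1\le\dots\le\nu_{R+1}\le\mathrm e^{\kappa s}$, some $q\le R$ satisfies $\nu_{q+1}\le\mathrm e^{\varepsilon s}\nu_q$. Write $\nu=\nu_q$.

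Because $\kappa<b_k-b_j$ for all $k\in S$, the total jump size in $\mathcal I_{q+1}$ is at most
$$
C\nu\,\mathrm e^{(\varepsilon-b_j)s}+C\sum_{k\in S}\mathrm e^{(\kappa-b_k)s}\le C\nu\,\mathrm e^{(\varepsilon-b_j)s}.
$$
Lemma 1 with $H=\mathrm e^{-\varepsilon s}$ and $K\varepsilon\ge b_j$ gives $\|\dot e_j\|\le C\nu\,\mathrm e^{(2\varepsilon-b_j)s}$ on $\mathcal I_{q+1}$. By (3), the impulses of $j$ in that interval are at least $C^{-1}\nu^{-1}\mathrm e^{-2\varepsilon s}$ apart.

Set $h=\nu^{-1}\mathrm e^{-3\varepsilon s}$, and consider the intervals of radius $h$ centered at the $\nu$ impulses of $j$ in $\mathcal I_q$. For large $s$ they are disjoint, lie in $\mathcal I_{q+1}$, and contain exactly one impulse of $j$ each. One of them contains at most $\mathrm e^{\kappa s}/\nu$ impulses in total. On that interval,
$$
M_k\le C\nu^{-1}\mathrm e^{(\kappa-b_k)s},\qquad k\in S.
$$
Apply Lemma 2 there with any $i\in S$. Since $\nu\le\mathrm e^{\kappa s}$, the term $r_i$ obeys the same bound as $M_i$. Hence
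$$
\mathrm e^{-b_js}h^{m_{ij}}\le C\Big(h^K+\sum_{k\in S}\nu^{-1}\mathrm e^{(\kappa-b_k)s}h^{m_{ik}}\Big).
$$
The triangle inequality gives $h^{m_{ik}-m_{ij}}\le h^{-m_{jk}}$. Also $\nu^{m_{jk}-1}\le\mathrm e^{\kappa(m_{jk}-1)s}$. Dividing by the left side, we get
$$
1\le C\,\mathrm e^{b_js}h^{K-m_{ij}}+C\sum_{k\in S}\mathrm e^{[(\kappa+3\varepsilon)m_{jk}-(b_k-b_j)]s}.
$$
The sum tends to zero by the choice of $\varepsilon$. Since $h\le\mathrm e^{-3\varepsilon s}$, the first term also tends to zero when $K$ is large. This contradiction completes the proof. ∎

**Corollary 1.** *Suppose Assumption 1 holds and the rates are pairwise distinct. If a bounded solution satisfies $\mathcal N(t)\le\mathrm e^{o(t)}$, then after some time no node other than the fastest one fires. This applies in particular if its inter-event times have a positive lower bound.*

**Remark 1.** Theorem 1 does not use Assumption 2 or condition (4). Its exponents do not depend on $f$, $c$, $\Gamma$, $\alpha_i$, $d_i$, or the positive edge weights. Tuning these parameters may change which nodes are persistent, but it cannot remove the alternative.

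With two pinned nodes, the right sides of (8) and (9) coincide. We next show that neither bound can be improved in this case.

**Theorem 2.** *Let $m\ge1$ be an integer and $b>\kappa>0$. There is a tree network with $n=2$, satisfying Assumptions 1 and 2 and condition (4), with exactly two pinned nodes. They are at distance $m$ and have rates $b$ and $b+m\kappa$. Along one solution, the faster node never fires, and the slower node fires exactly at the times $\kappa^{-1}\ln k>t_0$ with $k$ an integer. Hence*
$$
\mathcal N(t)=\mathrm e^{\kappa t}+O(1),\qquad\tau(t)\asymp\mathrm e^{-\kappa t},
$$
*and equality holds in (8) and (9).*

*Proof.* Take a path with nodes $0,1,\dots,m$, attach two leaves to each of these nodes, and use unit weights. Pin node $0$ with rate $b$ and node $m$ with rate $b+m\kappa$, both with a gain $d\in(0,1)$. Let $\Gamma=I_2$ and $z=0$, and choose $c>0$ with $8(m+1)c<b-\kappa$. Since $\|A\|\le8$, all eigenvalues of $\Sigma=(bI+cA)/\kappa$ exceed $1$.

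We first construct a trajectory of scalar nodes with smooth forcing. Let $v$ be the coordinate vector of node $0$, let $\phi=\mathrm e^{\kappa t}$, and let $\zeta(\sigma,a)=\sum_{k\ge0}(a+k)^{-\sigma}$ be the Hurwitz zeta function. Using functions of the symmetric matrix $\Sigma$, define
$$
Y=\phi^\Sigma\zeta(\Sigma,\lceil\phi\rceil)v,\qquad Z=\phi^\Sigma\zeta(\Sigma,\phi)v,\qquad y=v+d(Y-Z).
$$
When $\phi$ is not an integer, $\dot Y=(bI+cA)Y$. When $\phi$ is an integer, $y=v$ and $y(t^+)=(1-d)v$. Moreover,
$$
Y-Z=-\int_\phi^{\lceil\phi\rceil}\phi^\Sigma\,\Sigma\,\zeta(\Sigma+I,a)v\,\mathrm da. \tag{10}
$$

For fixed $\sigma>0$, the Euler–Maclaurin expansion [8, §25.11(xii)] gives
$$
\sigma\zeta(\sigma+1,a)=a^{-\sigma}\Big(\sum_{p=0}^{m-1}c_p(\sigma)a^{-p}+O(a^{-m})\Big),\qquad a\to\infty,
$$
where $c_0=1$ and $c_p$ is a polynomial of degree at most $p$. For $a\in[\phi,\phi+1]$, we also expand $(\phi/a)^\sigma$ in powers of $\sigma\ln(\phi/a)=O(\phi^{-1})$. Multiplying the expansions shows that the integrand in (10) equals $Q(\Sigma)v+O(\phi^{-m})$. Here $Q$ is a polynomial of degree less than $m$, with coefficients depending on $a$ and $\phi$, and $Q(\Sigma)=I+O(\phi^{-1})$. The coordinate of $Q(\Sigma)v$ at node $m$ is zero, because that node is at distance $m$ from node $0$. Therefore
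$$
y_0=1-d(\lceil\phi\rceil-\phi)\big(1+O(\phi^{-1})\big),\qquad y_m=O(\phi^{-m}). \tag{11}
$$
For large $t$ we have $0<y_0\le1$, with equality exactly when $\phi$ is an integer.

Between jumps, $w=\mathrm e^{-bt}y$ satisfies
$$
\dot w=cAw+G,\qquad G=\Big(\frac{\mathrm d}{\mathrm dt}-cA\Big)\big[\mathrm e^{-bt}(v-dZ)\big]. \tag{12}
$$
We have $Z=\sum_{k\ge0}(1+k\mathrm e^{-\kappa t})^{-\Sigma}v$. Each time derivative of $(1+k\mathrm e^{-\kappa t})^{-\sigma}$ is bounded by a constant multiple of this function, uniformly in $k$. For $\sigma>1$, the sum over $k$ is $O(\phi)$. Thus $G$ and all its derivatives are $O(\mathrm e^{-(b-\kappa)t})$.

We now generate the forcing with identical node dynamics. Let $q(t)\in\mathbb R^N$ vanish on the path and equal $G_k/(2c)$ on both leaves of path node $k$. Then $\xi=w+q$ agrees with $w$ on the path and satisfies
$$
\dot\xi=cA\xi+g,\qquad g=G+\dot q-cAq,
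$$
where $g$ vanishes on the path.

Let $\omega\in\mathbb R^N$ vanish on the path and take the values $\pm(k+1)$ on the two leaves of node $k$. Then $A\omega=-\omega$, so $\eta=\mathrm e^{-ct}\omega$ solves $\dot\eta=cA\eta$. For each leaf $\nu$, let $L_\nu$ be the polynomial of degree $2m+2$ that equals $1$ at $\omega_\nu$ and vanishes at the other integers in $[-m-1,m+1]$. Let $\chi$ be smooth, compactly supported, and equal to $1$ on that interval. For $X=(X_1,X_2)^\top$, define
$$
f(t,X)=\Big(\chi(X_2)\sum_\nu g_\nu(t)L_\nu(\mathrm e^{ct}X_2),\ 0\Big)^\top. \tag{13}
$$
Then $f(t,0)=0$, and $x_k=(\xi_k,\eta_k)^\top$ solves (1) between jumps for $t>0$.

The function $f$ and each of its derivatives are $O(\mathrm e^{[(2m+2)c-(b-\kappa)]t})$, uniformly in $X$, and this bound tends to zero. So Assumption 1 holds. For large $t_0$, the global Lipschitz constant of $f$ on $t\ge t_0$ is small enough for Assumption 2 and (4), since every proper principal submatrix of $A$ is negative definite.

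Finally, take $t_0$ large with $\mathrm e^{\kappa t_0}$ not an integer. Choose $\alpha_0$ and $\alpha_m$ so that $r_0(t)=\mathrm e^{-bt}$ and $r_m(t)=C\mathrm e^{-(b+m\kappa)t}$ with $C$ large. By (11), the rule (2) produces exactly the prescribed jumps. ∎

Nodes with equal rates have jumps of comparable size, which may cancel. For a rate $b$ other than the largest, let
$$
P_b=\{k\in P:b_k=b\},\qquad S_b=\{i\in P:b_i>b\}.
$$
Consider the following observability condition.

**(O)** For every such $b$ and every nonzero $v\in\mathbb R^N$ supported in $P_b$, there are $i\in S_b$ and $0\le p<N$ with $(A^pv)_i\ne0$.

By connectedness, (O) holds for distinct rates. It fails, for example, on a star with unit weights whose pinned nodes are a fast center and two leaves with a common slower rate.

**Theorem 3.** *Fix $A$, $P$, and the rates.*

*(i) Suppose (O) and Assumption 1 hold. Along every solution whose errors decay exponentially, either all persistent nodes have the largest rate or $\limsup_{t\to\infty}t^{-1}\ln\mathcal N(t)>0$.*

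*(ii) Suppose (O) fails. Take $n=1$, $\Gamma=1$, $f=0$, $z=0$, and any sufficiently small $c>0$. There are $\alpha_i>0$, $d_i\in(0,1)$, and an exponentially decaying solution along which a nonempty set of nodes with a nonmaximal rate fires periodically and no other node fires.*

*Proof.* (i) Suppose the smallest rate $b$ of a persistent node is not the largest rate. Choose $\delta>0$ such that $\|e(t)\|=O(\mathrm e^{-\delta t})$ and $b_i\ge b+2\delta$ on $S_b$. Put $\kappa=\delta/(3N^N)$. It suffices to rule out
$$
\mathcal N([s-\ell_0/2,s+\ell_0/2])\le\mathrm e^{\kappa s}
$$
along an unbounded sequence of impulse times $s$ of nodes in $P_b$.

Assume this bound. Lemma 1 with $H=\mathrm e^{-\kappa s}$ and $K\kappa\ge b$ gives $\|\dot e_k\|\le C\mathrm e^{(2\kappa-b)s}$ on this interval for $k\in P_b$. Put $h_q=\exp(-3\kappa N^qs)$ for $0\le q\le N$. By (3), each node of $P_b$ fires at most once within distance $h_0$ of $s$ when $s$ is large. Since $|P_b|<N$, there is $q<N$ such that none of these impulses has its distance from $s$ in $(h_{q+1},h_q]$.

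Set $h=h_q$ and $\mathcal I=[s-h,s+h]$. All impulses of $P_b$ in $\mathcal I$ lie within $h^N$ of $s$, and $h^N\ge\mathrm e^{-\delta s}$. Let $v\in\mathbb R^{Nn}$ be the vector of these jumps. It is supported in $P_b$, and $\|v\|\asymp\mathrm e^{-bs}$.

For $h/2\le|t-s|\le h$, each of the following changes to the series (6) alters $u(t)$ by $O(\|v\|h^N)$:

- Discard the jumps of $S_b$. Their total size is $O(\mathrm e^{(\kappa-b-2\delta)s})$.
- Move the jumps of $P_b$ to time $s$. This changes $J$ only within distance $h^N$ of $s$.
- Discard the powers of $\mathcal L$ of order at least $N$.
- Replace $\mathcal F$ by $I_N\otimes D_xf(t,z(t))$. Both $e$ and, by Gronwall's inequality, $\tilde e$ are $O(\mathrm e^{-\delta s})$ on $\mathcal I$.

Write $v_{i,p}=((A^p\otimes I_n)v)_i$ and
$$
\mu=\max_{i\in S_b,\ 0\le p<N}h^p\|v_{i,p}\|.
$$
Condition (O), applied to each state coordinate, gives $\mu\ge C^{-1}h^{N-1}\|v\|$. The errors above are therefore $O(h\mu)$.

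Fix a node $i$ attaining the maximum, and expand the remaining operator powers. A product with $p$ factors $cA\otimes\Gamma$ and at least one factor $I_N\otimes D_xf$ contributes $O(h^{p+1}\|v_{i,p}\|)=O(h\mu)$ at node $i$. Consequently, for $1/2\le\theta\le1$,
$$
u_i(s-h\theta)=O(h\mu),\qquad
u_i(s+h\theta)=\sum_{p<N}\frac{(ch\theta)^p}{p!}\Gamma^pv_{i,p}+O(h\mu). \tag{14}
$$

By (5), the function $\theta\mapsto u_i(s+h\theta)$ on $[-1,1]$ is within $O(r_i(s)+h^K)$ of a polynomial of degree less than $K$. This error is $O(h\mu)$ if $3\kappa K\ge b+\delta$. By (14), the polynomial is $O(h\mu)$ on $[-1,-1/2]$. By equivalence of norms, it is $O(h\mu)$ on $[-1,1]$. Hence the sum in (14) is $O(h\mu)$ on $[1/2,1]$, and so are its coefficients as a polynomial in $\theta$. This gives $\mu\le Ch\mu$, which is false for large $s$.

(ii) Let $b$ and $v$ violate (O). Put $B=bI+cA$ and $T=b^{-1}\ln2$, and define
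$$
y(t)=\mathrm e^{Bt}(\mathrm e^{BT}-I)^{-1}v,\qquad0\le t\le T. \tag{15}
$$
Then $y(T)-y(0)=v$. As $c\to0$, $y$ converges to $\mathrm e^{bt}v$ in $C^1[0,T]$. For small $c$ and each $k$ with $v_k\ne0$, the function $|y_k|$ is therefore strictly increasing, and $d_k:=v_k/y_k(T)$ lies in $(0,1)$. Set $\alpha_k=y_k(T)^2$ for these nodes.

Extend $y$ periodically from $(0,T]$ to $t>0$, and put $e(t)=\mathrm e^{-b(t-t_0)}y(t-t_0)$. This solves (1) between jumps, and the nodes in the support of $v$ fire exactly at $t_0+T,t_0+2T,\dots$.

By the Cayley–Hamilton theorem, $y(t)$ lies in the span of $v,Av,\dots,A^{N-1}v$. Hence $e_i\equiv0$ on $S_b$, and these nodes never fire. Every remaining pinned node has rate at most $b$, so it never fires if $\alpha_k>\sup_t y_k(t)^2$. ∎

**Remark 2.** For time-dependent $f$, Theorem 1 fails if Assumption 1 is required only for derivatives up to a fixed order $K\ge1$. To see this, take the tree of Theorem 2 and the periodic function (15), with $v$ the coordinate vector of node $0$. The coordinate $y_m$ is Lipschitz. Its mollification $\bar y$ at width $\mathrm e^{-\theta t}$ satisfies $y_m-\bar y=O(\mathrm e^{-\theta t})$ and $\bar y^{(p)}=O(\mathrm e^{p\theta t})$.

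Replace $y_m$ by $y_m-\bar y$. Then $w=\mathrm e^{-bt}y$ solves $\dot w=cAw+G$ between jumps with a smooth $G$. Construction (13) gives an $f$ whose derivatives up to order $K$ are $O(\mathrm e^{[(K+2)\theta+(2m+2)c-b]t})$. These are bounded when $\theta$ and $c$ are small. Yet node $0$ fires periodically with rate $b$, while node $m$, with rate $b+\theta$ and large $\alpha_m$, never fires.

Finally, we show that both sides of the alternative occur on open sets of initial states. Let $j$ be a pinned node whose rate is not the largest. Delete all faster nodes from the graph, let $U_j$ be the remaining component that contains $j$, and put
$$
\lambda_j=\lambda_{\min}\big(-(\gamma I+cA_{U_j})\otimes\Gamma\big).
$$

**Theorem 4.** *(i) Under Assumptions 1 and 2, if $\lambda_j>b_j$, then $j$ is not persistent along any solution.*

*(ii) Let $n=1$, $\Gamma=1$, $f(t,x)=\gamma x$, and $z=0$, and let the rates be pairwise distinct. If $\lambda_j<b_j$, then $j$ is persistent whenever all initial errors are positive.*

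*Proof.* (i) We apply the Lyapunov estimate of [2], [4] to $U=U_j$. Let $b'$ be the smallest rate exceeding $b_j$, and choose $\theta$ with $b_j<\theta<\min\{\lambda_j,b'\}$. Every neighbor of $U$ outside $U$ is pinned with rate at least $b'$. The function $W=\sum_{k\in U}\|e_k\|^2$ does not increase at impulses, and between impulses
$$
\dot W\le-2\lambda_jW+C\sqrt W\,\mathrm e^{-b't}\le-2\theta W+C\mathrm e^{-2b't}. \tag{16}
$$
Thus $\|e_j(t)\|=O(\mathrm e^{-\theta t})$, which is eventually below $r_j(t)$.

(ii) Both the flow and the impulses preserve positivity. Suppose $j$ does not fire at or after time $T$. Let $\psi$ be a positive Perron eigenvector, so that $(\gamma I+cA_U)\psi=-\lambda_j\psi$. Choose $\theta<b_j$ larger than $\lambda_j$ and than every other rate in $U$, and put $w=\varepsilon\mathrm e^{-\theta t}\psi$. For small $\varepsilon>0$ we have $w(T)<e_U(T)$ componentwise, and $w_k(t)<(1-d_k)r_k(t)$ for all $t\ge T$ and all pinned $k\in U\setminus\{j\}$.

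Between impulses,
$$
\frac{\mathrm d}{\mathrm dt}(e_U-w)\ge(\gamma I+cA_U)(e_U-w).
$$
The matrix has nonnegative off-diagonal entries, so the flow preserves $e_U\ge w$. An impulse at $k$ resets $e_k$ to $(1-d_k)r_k>w_k$, so it also preserves this inequality. Hence $r_j(t)\ge\varepsilon\psi_j\mathrm e^{-\theta t}$ for all $t\ge T$, contradicting $\theta<b_j$. ∎

## IV. An Example

Consider the path $1-2-3-4$ with unit weights, scalar nodes, $c=\Gamma=1$, $f(t,x)=x/2$, and $z=0$. Pin nodes $1$ and $4$. Then $\lambda_{\max}(\Lambda)=-1/2$, so [2] guarantees synchronization without Zeno behavior for all positive rates.

Suppose first that $b_1=b_4=b<1/2$. The first inequality in (16), applied to nodes $2$ and $3$, gives $\|e(t)\|=O(\mathrm e^{-bt})$. By (3), the inter-event times have a positive lower bound and $\mathcal N(t)=O(t)$, in agreement with [4].

Now let the clock of node $4$ run faster by a factor $1+\varepsilon$, so that $b_1=b$ and $b_4=(1+\varepsilon)b$. Then $U_1=\{1,2,3\}$ and
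$$
\lambda_1=2-2\cos(\pi/7)-\tfrac12<0.
$$
By Theorem 4, node $1$ is persistent for all positive initial errors. Theorem 1 gives
$$
\limsup_{t\to\infty}\frac1t\ln\mathcal N(t)\ge\frac{\varepsilon b}{3}
$$
for every $\varepsilon>0$ and all admissible $\alpha_i$ and $d_i$. The uniform bound available for a common rate is therefore not robust to clock drift.

Theorem 1 also applies to bounded trajectories of the eight-node Chen network in [2] with gains in $(0,1)$, since its vector field is polynomial. There $(b_1,b_2,b_5)=(0.4,0.3,0.45)$. Either nodes $1$ and $2$ both eventually stop firing, or the number of impulses has upper exponential growth rate at least $0.05/7$. In the first case the control is left to node $5$ alone, a pinning set for which (4) fails. The exponent is small, so the effect need not be visible in a short simulation.

## V. Conclusions

Under Assumption 1 and with pairwise distinct threshold rates, a bounded solution can have a subexponential number of impulses only if every pinned node except the fastest eventually falls silent. The exponents obtained are attained with two pinned nodes at any distance. Condition (O) determines exactly when the alternative extends to equal rates along exponentially synchronizing solutions. Two questions are not settled here: whether the minimum in (9) can be replaced by the maximum in (8) when three or more nodes are pinned, and whether finite smoothness suffices for autonomous node dynamics.
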